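# On the Stability of Energy Storage Competition Among Many Small Firms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two storage firms that bid a charge–discharge spread to a system operator can undercut each other in an endless cycle. We ask whether the cycle dies out when a fixed storage fleet is divided among many small firms. For lossless storage without power limits, a smooth strictly convex generation cost and no binding must-run constraint, we find sharp thresholds in the number of peaks of the net load. With one peak, the best-response oscillations of both bids and generation vanish as the largest firm and the bid increment shrink. With two peaks, generation still settles, but bids need not. With three peaks, neither need settle. These counterexamples use a fine bid grid. With many peaks and a fixed order of moves, a suitable load makes a fixed share of identical firms carry out approximate finite-memory fictitious play of any symmetric two-player game. From suitable initial bids, this gives oscillations of generation that persist for every large number of firms, every small bid increment and every small optimization error.**

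***Index Terms*—Energy storage, best-response dynamics, Edgeworth cycles, large markets, price stability.**

## I. Introduction

As storage fleets grow, their bids increasingly determine how power systems are dispatched. Navon, Belikov, Orda and Levron [1] introduced a game in which each storage firm names a price per unit of energy cycled, and an operator dispatches the fleet at least cost. They proved that best responses in a duopoly can loop forever. Their loop rests on market power: a firm that the operator cannot do without eventually returns to the price cap. One might therefore expect the instability to disappear once every firm is small.

Models in which storage firms choose quantities support this expectation. Cournot competition among stores is analyzed in [2]. Under linear prices, the efficiency loss vanishes as the number of firms grows [3], [4], and the game in [4] has a strictly concave potential. Price competition is studied in [5], which finds the mixed equilibrium of a storage duopoly serving exogenous imbalances and observes that firms undercut in order to be cycled more often.

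Undercutting cycles go back to Edgeworth [6]. For a single good, small capacities lead to nearly competitive prices, both in mixed equilibrium [7] and under iterated dominance [8]. Myopic price adjustment is studied in [9]. When demand is uncertain, competitive prices are dispersed [10], [11], and a duopoly may have no pure equilibrium [12]. Dispersed prices can be dynamically unstable in models of consumer search [13], [14].

These results do not decide the question for storage. One bid covers several charge–discharge cycles, and stored energy links their prices. To our knowledge, the best-response dynamics of this game have not been analyzed for many firms. Under the assumptions of Section III-B, our contributions are the following.

- We prove that, as the firms and the bid increment shrink, generation settles for every load with at most two peaks. With one peak, bids settle as well (Theorem 1).
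- We show that both thresholds are sharp. On a fine bid grid, nearly the whole fleet swings between two bid levels with two peaks, and generation swings too with three. This happens from every initial condition and for every order of moves within rounds (Theorem 2).
- We show that, with a fixed order of moves and suitable initial bids, a load can make identical firms approximately reproduce finite-memory fictitious play of any symmetric two-player game (Theorem 3). The resulting cycles need no relation between the bid increment and the number of firms (Corollary 1).

Section II presents the model and Section III the analysis. Section IV works out a rock–paper–scissors case, and Section V concludes.

## II. Problem Formulation

### A. System Model

We use the components of [1], with unit time intervals $k=0,\dots,K-1$.

- **Net load.** The net load $p_{L,k}$ is known.
- **Energy storage systems.** Firm $m\in\{1,\dots,M\}$ has capacity $h_m>0$, where $\sum_m h_m=1$. We write $h=\max_m h_m$. A *schedule* is a relative state of charge $e\in[0,1]^{K+1}$ with $e_0=e_K=0$. Its number of cycles is $n(e)=\sum_k(e_{k+1}-e_k)^+$.
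- **Conventional power plants.** Generation is $p_{g,k}=p_{L,k}+\sum_m h_m(e_{m,k+1}-e_{m,k})$, so $|p_{g,k}-p_{L,k}|\le1$. It costs $c_g(p_{g,k})$, and the *price* of energy is $\lambda_k=c_g'(p_{g,k})$.

### B. Power System Operator Optimization Problem

Given the bids $c_1,\dots,c_M$, the operator solves

$$\min_{e_1,\dots,e_M}\ \sum_k c_g(p_{g,k})+\sum_m h_m c_m\,n(e_m).\tag{1}$$

Ties are split in proportion to capacity. That is, the operator selects, by any fixed rule, an optimal solution in which equal bidders have equal schedules. Such a solution exists by convexity.

### C. Energy Storage Firms' Optimization Problem

Firm $m$ chooses $c_m\in\{\delta,2\delta,\dots,c_{\max}\}$, anticipating the solution of (1). Its *profit*, always measured per unit of capacity, is $c_m n(e_m)$.

### D. Game Model

Play proceeds in rounds. In each round every firm moves once, in an order that may change between rounds. As in [1], a *best response* is the lowest profit-maximizing bid. Firms play best responses unless we say otherwise.

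An *$\varepsilon$-best response* is any bid whose profit is within $\varepsilon$ of the maximum. This covers firms that keep their bids unless they can gain more than $\varepsilon$.

## III. Formal Analysis

### A. Definitions

- A signal has *at most $J$ peaks* if there are times $v_1\le u_1\le\dots\le v_J\le u_J$ such that it is nondecreasing on each $[v_i,u_i]$ and nonincreasing on $[0,v_1]$, on each $[u_i,v_{i+1}]$ and on $[u_J,K-1]$.
- A bid profile, or a move from one profile to the next, is *recurrent* if it occurs infinitely often. Let $F(b)$ be the capacity bidding at most $b$. The *amplitudes* of a play are
$$\mathcal A_{\rm bid}=\max\int_0^{c_{\max}}|F(b)-F'(b)|\,db,\qquad \mathcal A_{\rm gen}=\max\|p_g-p_g'\|_1,$$
with the maxima taken over pairs of recurrent profiles.
- For prices $\lambda$, let $r_\lambda(e)=-\sum_k\lambda_k(e_{k+1}-e_k)$ and $\Lambda(n)=\max\{r_\lambda(e):n(e)\le n\}$. The $j$th *swing* is $\ell_j=\Lambda(j)-\Lambda(j-1)$, and $t_j=\min(\ell_j,c_{\max})$.
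- The *layers* of a schedule are the schedules $\mathbf 1\{e>\tau\}$, $0\le\tau<1$. Each is a sequence of *trades*, where a trade is a purchase followed by a sale. We write $f_j(e)$ for the measure of the set of $\tau$ whose layer has at least $j$ cycles.
- A *comb* is a signal made of alternating constant valleys and constant peaks. It starts with a valley, ends with a peak and has nonincreasing peak heights. The *rise* of a valley is its distance below the next peak.

### B. Assumptions

- Storage is lossless, has no power limit, and starts and ends empty, as in [1].
- The cost $c_g$ is differentiable and strictly convex on $\mathbb R$. Hence generation and prices in (1) are unique.
- There is no binding must-run constraint $p_{g,k}\ge p_{g,\min}$. Surplus energy may instead be curtailed at a smooth cost included in $c_g$.

The must-run constraint is redundant whenever $p_{L,k}\ge p_{g,\min}$ for all $k$. Indeed, by Lemma 1 below, no store sells when the price is lowest, so generation is then at least the load. Our counterexamples use the quadratic cost $c_g(p)=p^2/2$, for which adding a constant to the load does not affect the game. They are therefore instances of the model of [1].

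### C. Stability Theorem

Lemmas 1 and 2 hold for any load. Lemmas 3 and 4 describe two-peak loads and lead to Theorem 1. Lemma 1 collects standard facts, related to truncated variation [15] and rainflow counting [16].

**Lemma 1.**

(a) *The swings satisfy $\ell_1\ge\ell_2\ge\dots\ge0$ and $|\ell_j(\lambda)-\ell_j(\lambda')|\le4j\|\lambda-\lambda'\|_\infty$.*

(b) *Schedules solve (1) if and only if each $e_m$ maximizes $r_\lambda-c_mn$ at the prices they induce.*

(c) *For $b>0$, the maximum of $r_\lambda-bn$ is $\sum_j(\ell_j-b)^+$. If $e$ attains it, so does every layer of $e$, and*

$$n(e)=\sum_jf_j(e),\qquad f_j(e)=1\ \text{ if }b<\ell_j,\qquad f_j(e)=0\ \text{ if }b>\ell_j.\tag{2}$$

(d) *The nonzero swings of a comb are its rises.*

*Proof.* Part (a) holds because $\Lambda$ is concave and nondecreasing, and $|r_\lambda(e)-r_{\lambda'}(e)|\le2n(e)\|\lambda-\lambda'\|_\infty$. Part (b) is the first-order condition of the convex program (1).

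For (c), both $r_\lambda(e)$ and $n(e)$ are the integrals of their values on the layers of $e$. So every layer of a maximizer is a maximizer, and the maximum is $\max_{j\in\mathbb Z_{\ge0}}(\Lambda(j)-bj)$. A maximizing layer with $j$ cycles earns $\Lambda(j)$ and satisfies $\ell_j\ge b\ge\ell_{j+1}$, where $\ell_0=\infty$. This gives (2).

For (d), a trade opened on a peak gains nothing. Of the trades opened in one valley, only the last can gain, and it gains at most the rise. All the rises can be collected together. Hence the maximum in (c) equals $\sum(\text{rise}-b)^+$ for every $b>0$. ∎

**Lemma 2.** *Fix the load and $c_g$, and let $h,\delta\to0$. Uniformly over profiles, changing one bid changes the prices by $o(1)$. Every firm has a bid with profit at least $\max_j jt_j-o(1)$, where $t_j$ is evaluated at the current profile.*

*Proof.* Let two profiles differ in one bid. For any other firm, adding its two optimality conditions gives $(r_\lambda-r_{\lambda'})(e_m-e_m')\ge0$. Therefore

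$$0\le(\lambda-\lambda')\cdot(p_g-p_g')\le2h\|\lambda-\lambda'\|_1=O(h).$$

Generation lies in a fixed compact set, and $c_g'$ is continuous and strictly increasing. So $\lambda-\lambda'\to0$ uniformly. By Lemma 1, a firm then obtains at least $j$ cycles with a bid $t_j-o(1)$, unless $t_j$ is itself $o(1)$. Only $j\le K$ matter. ∎

For the rest of this subsection, the load has at most two peaks. Let $D=\{x:1\ge x_1\ge x_2\ge0\}$. For $x\in D$, the *auxiliary problem* minimizes generation cost with two free stores. One has capacity $x_1-x_2$ and is limited to one cycle. The other has capacity $x_2$ and is limited to two. A dispatch is optimal exactly when the stores of positive capacity earn $\Lambda(1)$ and $\Lambda(2)$ per unit, respectively. We denote its prices by $\lambda(x)$, and define $\ell(x)=(\ell_1(x),\ell_2(x))$ and $t_j(x)$ accordingly.

**Lemma 3.**

(a) *In (1) and in the auxiliary problem, prices have the monotonicity pattern of the load. Hence $\ell_3=0$, and $\ell_2=0$ if there is only one peak.*

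(b) *The prices of a bid profile are $\lambda(x)$, where $x_j=\sum_mh_mf_j(e_m)$.*

(c) *The map $\lambda(x)$ is continuous, and*

$$(x-x')\cdot(\ell(x)-\ell(x'))\le0,\quad\text{with equality only if }\lambda(x)=\lambda(x').\tag{3}$$

*Proof.* (a) Suppose $\lambda_k<\lambda_{k+1}$. If a schedule had $e_{k+1}<\max(e_k,e_{k+2})$, raising $e_{k+1}$ slightly would increase $r_\lambda$ without increasing $n$. So no store discharges at $k$ or charges at $k+1$, and $p_{L,k}\le p_{g,k}<p_{g,k+1}\le p_{L,k+1}$. A price decrease is treated symmetrically. One trade per peak thus collects every price increase.

(b) Merge all one-cycle layers into one store and all two-cycle layers into another. These stores satisfy the optimality condition of the auxiliary problem.

(c) Let $p=p_g-p_L$ at $x$, and use primes for quantities at $x'$. Then $-\lambda\cdot p=x\cdot\ell$ and $-\lambda'\cdot p\le x\cdot\ell'$. Together with the same relations for $p'$, these give

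$$0\le(\lambda-\lambda')\cdot(p-p')\le-(x-x')\cdot(\ell-\ell').$$

Strict convexity gives (3), and continuity follows as in Lemma 2. ∎

**Lemma 4.** *On $D$, both swings are nonincreasing in each coordinate. The gap $\ell_1-\ell_2$ is nonincreasing in $x_1$ and nondecreasing in $x_2$.*

*Proof.* We use an elementary fact. If a continuous function is nonincreasing on each of finitely many sets that cover an interval, then it is nonincreasing on the interval. To see this, replace the sets by their closures and cross any subinterval from left to right, jumping each time to the last point of the current set.

Fix a segment of $D$ parallel to the $x_j$-axis. By (3), $\ell_j$ is nonincreasing along it. This proves all the claims on the set $\{\ell_1=\ell_2\}$, and on $\{\ell_2=0\}$ when $j=1$. When $j=2$, (3) shows that $\lambda$ is constant on $\{\ell_2=0\}$. It remains to cover the points with $\ell_1>\ell_2>0$.

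Put $V_i=\lambda_{v_i}$ and $U_i=\lambda_{u_i}$. By Lemma 3(a),

$$\ell_1=\max(U_1-V_1,\ U_2-V_2,\ U_2-V_1),\qquad \ell_1+\ell_2=(U_1-V_1)+(U_2-V_2).$$

Since $\ell_2>0$, we have $V_1<U_1>V_2<U_2$. Call $\{k<u_1\}$ and $\{u_1\le k<u_2\}$ *basins* 1 and 2. Call $\{v_1<k\le v_2\}$ and $\{k>v_2\}$ *hills* 1 and 2.

Apply Lemma 1(c) with $b\in(\ell_2,\ell_1)$ and with $b\in(0,\ell_2)$. Each layer of the first store makes one best trade, and each layer of the second makes one trade across each of the two price rises. Every purchase is thus at price $V_i$ in a basin $i$, and every sale is at price $U_i$ on a hill $i$.

In basin $i$, nothing is sold when the price is $V_i$, and nothing is bought at other times. So the amount bought there is $\sum_{k\in\text{basin }i}(p_{g,v_i}-p_{L,k})^+$, and $p_{g,v_i}\ge p_{L,v_i}$. Hence $V_i$ is a fixed strictly increasing function $\phi_i$ of this amount. Likewise, $U_i$ is a fixed strictly decreasing function $\psi_i$ of the amount sold on hill $i$.

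Since $\ell_1>\ell_2$, the differences $U_1-V_1$ and $U_2-V_2$ are not both equal to $\ell_1$. Suppose $U_2-V_2<\ell_1$. The first store then buys only in basin 1, so

$$\ell_1=\max_iU_i-\phi_1(x_1),\qquad \ell_2=\min_iU_i-\phi_2(x_2).$$

If $U_1\ne U_2$, that store sells only on the higher hill. If $U_1=U_2$, their common value is a fixed decreasing function $\psi$ of the total sale $x_1+x_2$. So $(\max_iU_i,\min_iU_i)$ is one of

$$(\psi_1(x_1),\psi_2(x_2)),\qquad(\psi_2(x_1),\psi_1(x_2)),\qquad(\psi(x_1+x_2),\psi(x_1+x_2)).$$

Each formula has all the claimed monotonicities. The case $U_1-V_1<\ell_1$ gives three symmetric formulas, with basins and hills exchanged. ∎

The next proof squeezes the extreme bids, an idea related to the elimination argument of [8].

**Theorem 1.** *Fix the load, $c_g$ and $c_{\max}$. If the load has at most two peaks, then $\mathcal A_{\rm gen}\to0$ as $(h,\delta)\to(0,0)$, uniformly over capacities, initial bids and orders of moves. If it has at most one peak, then also $\mathcal A_{\rm bid}\to0$.*

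*Proof.* Take any sequence of plays with $h,\delta\to0$. It suffices to prove the claims along a subsequence. We may assume that the largest and smallest bids in recurrent profiles converge to $\bar b$ and $\underline b$. We may also assume that the sets of points $x$ of recurrent profiles converge, in the Hausdorff metric, to a compact set $X\subset D$. We must show that $\lambda$ is constant on $X$. By (2), every $x\in X$ satisfies

$$x_j<1\ \Rightarrow\ \ell_j(x)\le\bar b,\qquad x_j>0\ \Rightarrow\ \ell_j(x)\ge\underline b.\tag{4}$$

*Step 1: limit moves.* After a recurrent move, record $x$, the mover's bid $b$ and its fractions $f_1,f_2$. Call a subsequential limit of such records a *limit move*. Every bid in a recurrent profile is placed by a recurrent move, so $\bar b$ and $\underline b$ are bids of limit moves.

In a limit move, $f_j>0$ implies $b\le t_j$. With Lemma 2 this gives

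$$\max(t_1,2t_2)\le b(f_1+f_2)\le(f_1-f_2)t_1+2f_2t_2.$$

If $t_1>0$, then $f_1=1$ and equality holds throughout. So either

$$\text{(i) } f_2=1\text{ and }b=t_2\ge t_1/2,\qquad\text{or}\qquad\text{(ii) } b=t_1\ge2t_2.$$

If $t_1=0$, then (ii) holds, because a mover with positive profit bids at most $\ell_1$ and a mover with zero profit bids $\delta$. In particular,

$$\underline b\ge\min_X\max(t_1/2,\ t_2).\tag{5}$$

*Step 2: the highest bid.* If $\bar b=\underline b$, then (4) makes the left side of (3) nonnegative on $X$, and we are done. Assume $\bar b>\underline b$.

Take a limit of moves that place the largest recurrent bid, and call its point $x^\circ$. Here $t_1>0$, so $f_1=1$. No rival bids more than the mover, so (2) and the tie rule give $x_j^\circ\ge f_j$. Thus $x^\circ=(1,y^\circ)$. In case (i), Lemma 4 and (5) would give $\bar b=t_2(1,1)\le\underline b$. So (ii) holds.

With one peak, $x_2=f_2=0$ always, and every limit move is of type (ii). Then $\underline b\ge t_1(1,0)=\bar b$, a contradiction. Hence $\bar b=\underline b$ for one peak, which proves the claim about bids.

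For two peaks, note that $2t_2\le t_1$ is equivalent to $2\ell_2\le t_1$. Define

$$y^*=\min\{y\in[0,1]:2\ell_2(1,y)\le t_1(1,y)\},\qquad t^*=t_1(1,y^*).$$

Then $y^*\le y^\circ$ and $\bar b\le t^*$. Let $x\in X$ and $y\le y^*$. By (4) and Lemma 4, either $x_1=1$ or $\ell_1(x)\le t^*\le\ell_1(1,y)$. So (3) gives

$$(x_2-y)\big(\ell_2(x)-\ell_2(1,y)\big)\ge0\quad\Longrightarrow\quad\lambda(x)=\lambda(1,y).\tag{6}$$

*Step 3: $x_2\ge y^*$ on $X$.* Suppose that $x'\in X$ has $x_2'=y'<y^*$. By (6), $\lambda(x')=\lambda(1,y')$. Also,

$$2\ell_2(1,y')>t_1(1,y')\ge t^*\ge2\ell_2(1,y^*).$$

By continuity, we can choose $y\in(y',y^*)$ and $\beta$ with $\ell_2(1,y)<\beta<\ell_2(1,y')$.

By (2), a profile has $F(\beta)\le x_2$ if $\ell_2>\beta$, and $F(\beta)\ge x_2$ otherwise. So recurrent profiles near $x'$ have $F(\beta)<y$, while those near $x^\circ$ have $F(\beta)>y$. Far enough along the sequence, some recurrent move therefore places a bid above $\beta$ and leaves $y-h\le F(\beta)<y$. Let $x$ be the point of a limit of these moves. Along a subsequence, one of two cases always holds after the move.

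- If $\ell_2>\beta$, then in the limit $x_2\ge y$ and $\ell_2(x)>\ell_2(1,y)$. This contradicts (6).
- If $\ell_2\le\beta$, then the mover has $f_2=0$, so the limit move is of type (ii). Moreover $x_2\le y<y^*$, so (6) gives $\lambda(x)=\lambda(1,x_2)$. This contradicts the minimality of $y^*$.

*Step 4: the lowest bid.* Let $x$ minimize $t_1$ on $X$, with value $\underline t$. By (5), $\underline b\ge\underline t/2$. Suppose $\underline t<t^*$. Then $\ell_1(x)=\underline t$, and $x_2>y^*$ by Step 3 and (6). By (4), $\ell_2(x)\ge\underline t/2$. Lemma 4 now gives the contradiction

$$\underline t/2\ \ge\ \ell_1(x)-\ell_2(x)\ \ge\ \ell_1(1,y^*)-\ell_2(1,y^*)\ \ge\ t^*/2.$$

Hence $\underline b\ge t^*/2\ge\ell_2(1,y^*)$. For every $x\in X$, either $x_2=y^*$, or $x_2>y^*$ and $\ell_2(x)\ge\ell_2(1,y^*)$. By (6), $\lambda(x)=\lambda(1,y^*)$. ∎

### D. Instability Theorem

We next show that neither part of Theorem 1 survives one more peak. Let $c_g(p)=p^2/2$, $h_m=1/M$ and $0<\xi<1$. For $J\in\{2,3\}$, let $c_{\max}=20J$ and

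$$p_L=(0,64,0,20+2\xi)\ \text{ if }J=2,\qquad p_L=(0,64,0,27,0,20+2\xi)\ \text{ if }J=3.\tag{7}$$

Each peak acts here like one demand state in [10]–[12]. Write $M\xi=q+\theta$, where $q$ is an integer and $0\le\theta<1$. Call a bid *low* if it lies in $[20,22)$.

**Lemma 5.** *The cap earns $20J$, and every best response is either the cap or low. Suppose a firm bids $b<22$, while $n_<$ rivals bid less and $n_=$ bid the same. Its profit is $b(J-1+\sigma)$, where*

$$\sigma=\min\Big\{1,\frac{(d(b)-n_<)^+}{n_=+1}\Big\},\qquad d(b)=q+\theta-\frac{M(b-20)}2.$$

*For $J=3$, low bidders charge fully in the middle valley, and firms at the cap do not charge there.*

*Proof.* Prices are within 1 of the load, so they form a comb with strictly decreasing peaks. An optimal layer therefore trades only from a valley to the next peak. The first rise is at least 62, and the middle rise, if present, lies in $[25,27]$. If $Z$ firms' worth of capacity charges in the last valley, its rise is $20+2\xi-2Z/M<22$. This exceeds $b$ exactly when $Z<d(b)$. Lemma 1 and the tie rule give the formula. Every bid that is neither low nor the cap earns less than $20J$. ∎

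**Theorem 2.** *In the market (7), let $q\ge1$, $\theta>0$ and $\delta\le\theta(1-\theta)/(2M^2)$. For all initial bids and all orders of moves, each of the following occurs infinitely often:*

- *every firm bids less than 22;*
- *more than $(1-\xi)M$ firms bid the cap.*

*Hence $\mathcal A_{\rm bid}\ge18(1-\xi)$, and for $J=3$ also $\mathcal A_{\rm gen}\ge2(1-\xi)$.*

For irrational $\xi$, the conditions on $q$ and $\theta$ hold for every $M>1/\xi$.

*Proof.* Let $b^*$ be the largest grid point not exceeding $20+2\theta/M$. Then $d(b^*)\ge q$, and the bound on $\delta$ gives $b^*-2M\delta>20$. We use the following observation.

(∗) *Let $\beta\in(20,b^*]$ be a grid point. If at most $q-1$ rivals bid at most $\beta$, then the best response is low and at least $\beta$.*

Indeed, bidding $\beta$ then earns $J\beta>20J$.

In recurrent profiles, all bids are low or at the cap. By (∗), some of them are low. Let $b$ be the largest such low bid, and consider a recurrent move that places it. The move earns at least $20J$, so $\sigma>1/2$. We claim that the mover has at most $q-1$ low rivals. Suppose instead that $n_<+n_=\ge q$.

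If $n_==0$, then $\sigma\le d(b)-q$. The profit is then at most

$$b\Big(J-1+\theta-\frac{M(b-20)}2\Big)\le20(J-1+\theta)<20J,$$

a contradiction. If $n_=\ge1$, then $\sigma>1/2$ gives $d(b)>n_<+1$, so bidding $b-\delta$ would earn $J(b-\delta)$. On the other hand,

$$\sigma\le\frac{d(b)}{n_<+n_=+1}\le\frac{q+\theta}{q+1}\le1-\frac{1-\theta}M.$$

Undercutting thus gains at least $20(1-\theta)/M-J\delta>0$, again a contradiction. This proves the claim. After this move, at least $M-q>(1-\xi)M$ firms bid the cap.

By (∗), $b\ge b^*$. So after the move, at most $q-1$ firms bid at most $b^*-\delta$. Suppose that before the $i$th subsequent move, with $i\le2M$, at most $q-1$ firms bid at most $b^*-i\delta$. By (∗), the mover bids low and at least $b^*-i\delta$, so the hypothesis holds for $i+1$. The next $2M$ moves are therefore all low. They contain a full round, after which every firm is low.

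The two recurrent profiles have values of $F$ that differ by more than $1-\xi$ on $[22,40)$. For $J=3$, their generation differs by more than $1-\xi$ in both the middle valley and the middle peak. ∎

The mechanism is as follows. At the break-even bid of 20, the last valley has room for $q$ firms and a fraction of another. When only $q$ firms serve it, they can raise their bids by an amount of order $1/M$. This small premium attracts every other firm in turn, since each can displace an earlier one. Undercutting then removes the premium, the surplus firms return to the cap, and the cycle restarts.

Tightening the cap can create this cycle. For the two-peak load in (7), a cap of 60 is always the unique best response, so play converges in one round. The cycle appears when the cap is lowered to 40.

### E. Universality Theorem

The cycle of Theorem 2 is restarted by gains of order $1/M$. We now construct loads whose dynamics do not depend on such small gains.

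Let $G\in[0,1]^{s\times s}$ be the payoff matrix of a symmetric game, and let $0<\gamma<1$. A sequence of labels in $\{1,\dots,s\}$ is a *$\gamma$-fictitious play with memory $N$* if each label $a$ after the first $N$ satisfies

$$(G\pi)_a\ge\max_i(G\pi)_i-\gamma,$$

where $\pi$ is the empirical distribution of the preceding $N$ labels.

As in Smale's construction for competing species [17], we use a strong common congestion term to fix the total population, and encode the game in a perturbation. Let $c_g(p)=p^2/2$. Choose an integer $Q\ge(2s+8)/\gamma$ and a large number $R$. For $1\le i,a\le s$, put

$$A_{ia}=Q^2+2Qa-\lfloor QG_{ia}\rfloor,\qquad A_{i0}=0.$$

Also put $J_a=s+\sum_iA_{ia}$ for $0\le a\le s$, and

$$B=Q^2+2Qs+1,\qquad \rho=\frac1{2Qs},\qquad c_{\max}=\frac Rs.$$

The load is a comb of $s$ *days*, with peak heights $H_i=H_1-3(i-1)$. Depths on day $i$ are measured below $H_i$, and the day is built as follows.

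- It opens with a *trough* of one interval and depth $2c_{\max}$.
- It continues with $B$ *blocks*, each of $J_i$ intervals at height $H_i$.
- *Dips* are inserted in $A_{is}$ of the $B-1$ gaps between blocks. Exactly $A_{ia}-A_{i,a-1}\ge1$ of them have *class* $a$.
- One dip of class $i$ is *gauge $i$*. It lasts $BJ_i$ intervals and has depth $R/J_i+(1+Q^2\rho)/(BJ_i)$.
- Every other dip lasts one interval and has depth $R/(J_a-\frac12)$, where $a$ is its class.

The horizon $K$ does not depend on $R$. For a bid profile, put $P_a=J_at_{J_a}$.

**Lemma 6.** *There is a constant $C\ge1$, independent of $R$, such that the following holds for large $R$. The bands $I_a=[R/J_a-C,\ R/J_a+C]$, $0\le a\le s$, are disjoint, and $P_0=R$. As $h,\delta,\varepsilon\to0$, every $\varepsilon$-best response lies in a band $I_a$ with $P_a\ge\max_{0\le i\le s}P_i-o(1)$, evaluated before the move.*

*Proof.* Prices are within 1 of the load. By Lemma 1(a) and (d), each swing is within $O(1)$ of the corresponding rise of the load, uniformly in $R$. Thus $t_j=R/s$ for $j\le s$, and $t_j=O(1)$ for $j>J_s$. For $a\ge1$,

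$$t_{J_a}=\frac R{J_a}+O(1),\qquad t_j=\frac R{J_a-\frac12}+O(1)\quad\text{if }J_{a-1}<j<J_a.$$

For large $R$, it follows that $jt_j<R-1$ unless $j\in\{J_0,\dots,J_s\}$.

By Lemma 2, an $\varepsilon$-best response $b$ earns at least $\max_iP_i-o(1)\ge R-1$. Let $j$ be the largest index with $f_j>0$ in the mover's new schedule. Then $b\le t_j$, and the profit is at most $jb\le jt_j$. So $j=J_a$ for some $a$, and $b=R/J_a+O(1)$. Finally, the move changes $P_a$ by $o(1)$. ∎

We fix $R$ large enough for Lemma 6 and for the following comparisons, which must persist when each rise changes by up to 2. A bid in $I_a$ is below the rise of every trough and of every dip of class at most $a$, except possibly gauge $a$. It is above the rise of every dip of higher class.

A firm is *active* if it bids in $I_1\cup\dots\cup I_s$. For $a\ge1$, let $\mu_a$ be the capacity bidding in $I_a$. Put $\nu=\mu/\rho$, and write $|\cdot|$ for the sum of coordinates.

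**Lemma 7.** *If all bids lie in the bands and $|\nu|\le1$, then for $1\le i\le s$,*

$$Y_i:=\frac{B(P_i-R)}{Q\rho}=Q(1-|\nu|)-2\sum_aa\nu_a+(G\nu)_i+\zeta_i,\qquad|\zeta_i|\le\frac2Q.\tag{8}$$

*In every class-$s$ dip other than the gauge, generation exceeds the load by $\mu_s$.*

*Proof.* We construct an optimal dispatch for day $i$. All firms fill in the trough. A firm in $I_a$, $a\ge1$, also fills in each dip of class at most $a$, except that the firms in $I_i$ charge only a total $z_i\in[0,\mu_i]$ in gauge $i$. Charging is spread evenly over each dip. After each charge, an active firm empties evenly over the next block.

The total discharge on the day is

$$S_i=1+\sum_aA_{ia}\mu_a-\mu_i+z_i\ \ge\ 1+(A_{i1}-1)|\mu|\ \ge\ B|\mu|,$$

since $B-A_{i1}+1\le2Qs=1/\rho$. Active firms deliver at most $|\mu|\le S_i/B$ to any block. The firms in $I_0$ can therefore divide their single discharge so that every block receives exactly $S_i/B$, spread evenly.

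The resulting prices form a comb. Every block of day $i$ has price $H_i-S_i/(BJ_i)$, and the rise of gauge $i$ is

$$\frac R{J_i}+\frac1{BJ_i}\Big(Q^2\rho-\sum_aA_{ia}\mu_a+\mu_i-2z_i-\sum_{a>i}\mu_a\Big).\tag{9}$$

This is continuous and decreasing in $z_i$. Filling the firms of $I_i$ in order of their bids, we can thus choose $z_i$ so that those bidding below (9) fill completely and those bidding above it do not charge.

By Lemma 1(c), (d) and the choice of $R$, every schedule now maximizes $r_\lambda-c_mn$. By Lemma 1(b), this dispatch is optimal, so it gives the unique generation and prices. The swing $\ell_{J_i}$ equals (9). The last three terms in its bracket total at most $|\mu|$ in absolute value, which contributes at most $1/Q$ to $|\zeta_i|$. The rounding in $A_{ia}$ contributes at most another $1/Q$. ∎

**Theorem 3.** *For every $G$ and $\gamma$, there is $\varepsilon_0>0$ such that the load above has the following property whenever $1/M,\delta,\varepsilon\le\varepsilon_0$. Let $M$ identical firms play $\varepsilon$-best responses in the fixed order $1,\dots,M$. Initially, let exactly $N=\lfloor\rho M\rfloor$ firms be active, with the rest bidding in $I_0$.*

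*List the bands of the initially active firms in order, followed by the band of every later move that ends outside $I_0$. This list is an infinite $\gamma$-fictitious play of $G$ with memory $N$. At all times, the distribution $\pi$ of its last $N$ labels satisfies $\|\pi-\nu\|_1\le\gamma$.*

*Proof.* By Lemma 6, all bids stay in the bands. We show by induction that at most $N$ firms are active, so that Lemma 7 applies, and that $|\nu|\ge1-(2s+2)/Q$.

If exactly $N$ firms are active, then $|\nu|>1-1/(\rho M)$. For large $M$, (8) gives

$$Y_i\le Q(1-|\nu|)-|\nu|+2/Q<-\tfrac12\quad\text{for all }i,$$

so the mover chooses $I_0$. If $|\nu|\le1-(2s+1)/Q$, then $Y_i\ge1-2/Q>\frac12$, so the mover chooses an active band. One move changes $|\nu|$ by at most $1/(\rho M)\le1/Q$. This completes the induction. Since $|\nu|$ stays positive, the list is infinite.

Regard the initial bids as a round zero. The standing bids are always the last $M$ bids placed, so the active firms carry the last labels of the list. There are at most $N\le\rho M$ of them. Hence $\nu\le\pi$ coordinatewise, and

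$$\|\pi-\nu\|_1=1-|\nu|\le(2s+2)/Q.$$

The first two terms in (8) do not depend on $i$. By Lemma 6, a mover that chooses $a\ge1$ therefore has $(G\nu)_a\ge\max_i(G\nu)_i-4/Q-o(1)$. Replacing $\nu$ by $\pi$ brings the total error to at most $(2s+6)/Q+o(1)\le\gamma$. ∎

The firms near the cap transmit the interaction. By moving their one daily discharge among the blocks, they make the price of each gauge reflect all the cycling on that day.

## IV. A Rock–Paper–Scissors Case Study

Fictitious play is known to cycle in games of rock–paper–scissors type [18], [19]. We prove the version that we need, with finite memory and errors. Let $s=3$, $\alpha=1/40$ and $\gamma=1/100$. With indices modulo 3, set

$$G_{ii}=\tfrac12,\qquad G_{i,i+1}=0,\qquad G_{i,i-1}=\tfrac{1+\alpha}2.$$

**Corollary 1.** *In the setting of Theorem 3 with this game, let all initially active firms bid in $I_1$. For all sufficiently small $1/M$, $\delta$ and $\varepsilon$, every play of $\varepsilon$-best responses has $\mathcal A_{\rm gen}>2/3$.*

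*Proof.* We may assume $N\ge40$. Put $W_i=2(G\pi)_i-1=\alpha\pi_{i-1}-\pi_{i+1}$. Since $2\gamma<\alpha$, a label that trails another by at least $\alpha$ in $W$ is not chosen. We have

$$W_{i+1}-W_i=\alpha+(1-\alpha)\pi_{i+1}-(1+2\alpha)\pi_{i-1},\tag{10}$$

$$W_{i+1}-W_{i-1}\ge\pi_i-\pi_{i-1}-\alpha.\tag{11}$$

Say that the memory is in *phase $i$* if it contains no label $i+1$ and its last $\lceil N/2\rceil$ labels are $i$. Play starts in phase 1. We show that phase $i$ leads to phase $i+1$ through a moment with $\pi_i\ge0.85$.

In phase $i$ we have $W_i-W_{i-1}\ge\frac12$. So $i$ is chosen, and the phase persists, until $i+1$ is first chosen. By (10), this happens at the latest when $\pi_i=1$, and it requires $\pi_{i-1}<2\alpha$. From then on, as long as $\pi_i\ge\frac14$, (11) excludes the label $i-1$, and $\pi_{i-1}$ does not increase.

The share $\pi_{i+1}$ must reach $3\alpha$. Otherwise $\pi_i$ would stay above $1-5\alpha$, the label $i-1$ would leave the memory, and (10) would force $i+1$ forever. When $\pi_{i+1}$ first reaches $3\alpha$, we have $\pi_i\ge1-5\alpha-1/N\ge0.85$, and (10) is at least $2\alpha-7\alpha^2>\alpha$.

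Each choice of $i+1$ preserves this bound on (10), and $\pi_i$ stays above $\frac14$ before each of the next $\lceil N/2\rceil$ choices. All of these choices are therefore $i+1$. The memory then contains no $i-1$, so it is in phase $i+1$.

It follows that $\nu_3\ge0.84$ and $\nu_3\le0.15$ both occur infinitely often. The columns of $G$ are permutations of one another, so there are $6Q-1$ class-3 dips besides the gauge. Since $\rho=1/(6Q)$, Lemma 7 gives

$$\mathcal A_{\rm gen}\ge0.69\,(6Q-1)\rho>2/3.\qquad∎$$

The oscillation of generation, summed over the horizon, thus exceeds two thirds of the fleet's capacity however many firms share it. This is an existence result: the load has millions of peaks, and the active share of the fleet is small, although independent of $M$.

## V. Conclusion

We studied whether dividing a storage fleet among many firms stabilizes the bidding game of [1]. Under our assumptions, and with a shrinking bid increment, it always does so for one peak. For two peaks, such as a morning and an evening peak, it stabilizes generation but need not stabilize bids. For three peaks it need stabilize neither. With many peaks, the bids can imitate learning in an arbitrary symmetric game, and cycles can persist even when firms ignore small gains. Limiting the size of storage firms is therefore not enough to guarantee a stable market.

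Two questions remain open. We have not proved Theorem 1 with a binding must-run constraint, losses or power limits. We also do not know the least number of peaks for which generation can oscillate uniformly in the bid increment, as in Corollary 1. For exact best responses, Theorem 1 shows that it is at least three.
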